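\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcounter{claimcounter}
\newcommand{\claim}[1]{\stepcounter{claimcounter}\par\medskip\noindent
  \textit{Claim \theclaimcounter: #1}\par\medskip}

\title{Extension complexities of Cartesian products\\ with a prescribed factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identity $\xc(P\times Q)=\xc(P)+\xc(Q)$ for linear extension complexity holds for all polytopes $P$ if $Q$ is a
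pyramid, but was recently shown to fail in general. For every polytope $Q$ we give an exact formula for the minimum of
$\xc(P\times Q)-\xc(P)$ over all $P$. This characterizes the polytopes that can replace the pyramid. We show that they
include all polytopes of dimension $d\ge3$ with extension complexity at most $d+3$, and that this threshold is sharp. On
the other hand, the minimum is at most $2d$ for every simple $d$-polytope. In particular, every pentagon is a factor of
a counterexample.
\end{abstract}

\section{Introduction}
The \emph{linear extension complexity} $\xc(P)$ of a polytope $P$ is the minimum number of facets among all polytopes
that have $P$ as an affine image. Throughout, polytopes have dimension at least one. Multiplying two extensions gives
$\xc(P\times Q)\le\xc(P)+\xc(Q)$, and it was conjectured~\cite[Conj.~1]{GPS} that
\begin{equation}\label{eqSum}
  \xc(P\times Q)=\xc(P)+\xc(Q)
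\end{equation}
for all $P$ and $Q$. Let us call $Q$ \emph{additive} if~\eqref{eqSum} holds for every $P$. Grande, Padrol, and
Sanyal~\cite{GPS} proved that simplices are additive, and Tiwary, Weltge, and Zenklusen~\cite{TWZ} extended this to all
pyramids.

The conjecture was disproved in 2026 by Shitov~\cite{S}, who found a $59$-dimensional polytope whose square saves at
least one inequality. Independently, Liu~\cite{L} gave a $24$-dimensional example, and showed that the saving can be
arbitrarily large and even a constant fraction of $\xc(P)+\xc(Q)$. In these counterexamples both factors are built for
the purpose. They do not tell us which polytopes are additive, and to our knowledge the only known ones are pyramids
and products of pyramids.

In this note we characterize the additive polytopes. More generally, for every $Q$ we determine
\[
  \mu(Q):=\min_P\,\bigl(\xc(P\times Q)-\xc(P)\bigr).
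\]
Thus $\mu(Q)\le\xc(Q)$, with equality exactly if $Q$ is additive.

Let $T$ be the facet-vertex slack matrix of $Q$ (see Section~\ref{secPrel} for standard terminology). A nonnegative
matrix $W$ without zero columns is a \emph{left factor} of $T$ if $T=WY$ for some nonnegative matrix $Y$, and every such
$Y$ is a \emph{right factor} for $W$. Let $n(W)$ be the number of columns of $W$. Let $C$ be the set of indices $\ell$
such that row $\ell$ of some right factor is zero, and let $Y_C$ consist of the rows of $Y$ indexed by $C$. We define
$\tau(W)$ as the least size of a set $X\subseteq\R^C_{\ge0}$ such that
\begin{equation}\label{eqTau}
  \cone(X)\cap\conv(\text{columns of }Y_C)\ne\emptyset
\end{equation}
for all right factors $Y$. Here $\cone(\emptyset)=\{0\}$, and $\tau(W)=0$ if $C=\emptyset$.

\begin{thm}\label{thmMain}
Let $Q$ be a polytope with $m$ facets and slack matrix $T$. Then
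\[
  \mu(Q)=\min\{\,n(W)-\tau(W): W\text{ is a left factor of }T\,\},
\]
and the minimum is attained with $n(W)\le m^2$. In particular, $Q$ is additive if and only if
$n(W)\ge\xc(Q)+\tau(W)$ for all left factors $W$ with at most $m^2$ columns.
\end{thm}

The formula no longer refers to a second polytope, and it involves only matrices of bounded size. For rational $Q$,
Tarski's decision procedure for the first-order theory of the reals~\cite{T} therefore computes $\mu(Q)$ and decides
whether $Q$ is additive. Our other two theorems give explicit answers. The first one enlarges the class of additive
polytopes; we write $Q/v$ for the vertex figure of $Q$ at $v$.

\begin{thm}\label{thmLower}
Let $Q$ be a polytope of dimension $d\ge2$.
\begin{enumerate}
\item[(a)] We have $\mu(Q)\ge\xc(Q/v)+1$ for every vertex $v$. Hence $Q$ is additive if $\xc(Q)\le\xc(Q/v)+1$ for some $v$.
\item[(b)] If $d\ge3$, then $\mu(Q)\ge\min\{\xc(Q),d+3\}$. Hence $Q$ is additive if $d\ge 3$ and $\xc(Q)\le d+3$.
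\item[(c)] If $Q$ is the join of a polytope $Q_1$ with $\mu(Q_1)\ge\xc(Q_1)-1$ and an arbitrary polytope $Q_2$, then $Q$
is additive.
\end{enumerate}
\end{thm}

Taking for $v$ the apex of a pyramid in~(a) gives the theorem of~\cite{TWZ}. For the next result, let $\lambda(Q)$ be
the least $z$ for which there is a nonnegative factorization $T=WY$, of any size, with at most $z$ zeros in each column
of $Y$.

\begin{thm}\label{thmUpper}
Every polytope $Q$ satisfies $\lambda(Q)\le\mu(Q)\le2\lambda(Q)$. If $Q$ is a simple $d$-polytope, then $\mu(Q)\le2d$,
and moreover
\begin{enumerate}
\item[(a)] $\mu(Q)=\min\{\xc(Q),2d\}$ if $d\le3$,
\item[(b)] $\mu(Q)=2d$ if no two-dimensional face of $Q$ is a triangle.
\end{enumerate}
\end{thm}

So for every polygon $Q$ other than a triangle there is a polytope $P$ with
\[
  \xc(P\times Q)=\xc(P)+4,
\]
however large $\xc(Q)$ is. A polytope with at most four facets has at most four vertices, and therefore the additive
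polygons are exactly the triangles and quadrilaterals. Together with Theorem~\ref{thmLower}(b), this shows that
pentagons are the only non-additive $d$-polytopes with at most $d+3$ vertices or at most $d+3$ facets. It also shows
that Theorem~\ref{thmLower}(b) is sharp for every $d\ge3$: the product $Q$ of a pentagon and a $(d-2)$-simplex has
$\xc(Q)=5+(d-1)=d+4$, but $\mu(Q)\le4+(d-1)$. As another example, the $d$-dimensional permutahedron has $\mu=2d$,
although its extension complexity is $\Theta(d\log d)$~\cite{G}. The polytopes $P$ that we construct are very large, so
our results do not imply the proportional saving in~\cite{L}.

Our proofs build on earlier ideas. As in~\cite{S,L}, the saving comes from generators that the two factors share and
among which one factor has a choice. The wedge argument in Claim~6 is due to Shitov and Liu (see
\cite[Thm.~3 and Lem.~5]{L}), and Claim~4 is a variant of its transpose. Placing columns far out along prescribed
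generators is also a device of~\cite{L}. Parts~(a) and~(c) of Theorem~\ref{thmLower} adapt the minimality argument
of~\cite{TWZ}, and Lemma~\ref{lemBasic} uses the counting of~\cite[Sect.~2]{GPS}.

Section~\ref{secPrel} collects the tools, and Sections~\ref{secMain}--\ref{secUpper} contain the three proofs.

\section{Preliminaries}\label{secPrel}
A $d$-polytope is \emph{simple} if each vertex lies on exactly $d$ facets. The \emph{vertex figure} $Q/v$ is the
intersection of $Q$ with a hyperplane strictly separating $v$ from the other vertices. We call
$Q=\conv(Q_1\cup Q_2)$ the \emph{join} of $Q_1$ and $Q_2$ if $\dim Q=\dim Q_1+\dim Q_2+1$. Two facets of a $d$-polytope
are \emph{adjacent} if they share a face of dimension $d-2$. By Balinski's theorem~\cite{B}, applied to the polar, the
resulting graph on the facets is $d$-connected.

The \emph{slack} of a facet is an affine function that vanishes on the facet and is positive on the rest of the polytope.
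The \emph{slack matrix} lists the slacks of the facets (rows) at the vertices (columns). We say that a set $X$
\emph{generates} the vectors in $\cone(X)$. The \emph{nonnegative rank} $r_+(S)$ of a nonnegative matrix $S$ is the least
number of nonnegative vectors generating its columns or, equivalently, its rows. Yannakakis~\cite{Y} proved that
$\xc(P)$ is the nonnegative rank of the slack matrix of $P$.

We need two more standard facts. First, an affine function that is nonnegative on $P$ agrees on $P$ with a nonnegative
combination of slacks. Hence any matrix of values of such functions at points of $P$ has nonnegative rank at most
$\xc(P)$. Second, the matrices of a given format with nonnegative rank at most $r$ form a closed set, because the
nonnegative rank-one summands of a matrix are entrywise bounded by that matrix.

The following setting is used for all lower bounds on $\mu(Q)$. Fix a polytope $P$ attaining $\mu(Q)$, and put
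$r:=\xc(P\times Q)=\xc(P)+\mu(Q)$. By Yannakakis' theorem there are nonzero nonnegative functions $f_1,\dots,f_r$ on the
pairs $(u,v)$ of a vertex $u$ of $P$ and a vertex $v$ of $Q$ that generate the slacks of $P$ (as functions of $u$) and the
slacks of $Q$ (as functions of $v$). Fix one representation of each slack. A facet \emph{uses} $\ell$ if $f_\ell$ has a
positive coefficient in the representation of its slack.

For a facet $F$ of $Q$, let $U(F)$ be the set of indices it uses, and call $F$ \emph{pure} if $|U(F)|=1$. We say that
$f_\ell$ \emph{vanishes on} a face $G$ of $Q$ if $f_\ell(\cdot,v)=0$ for all vertices $v$ of $G$. By nonnegativity,
$f_\ell$ vanishes on $F$ if $\ell\in U(F)$. In the same way,
\begin{equation}\label{eqUse}
  \text{if a facet of $P$ uses $\ell$, then $f_\ell(u,\cdot)=0$ for some vertex $u$ of $P$.}
\end{equation}
Finally, for a vertex $v$ of $Q$, let $D(v)$ be the set of all $\ell$ for which $f_\ell(\cdot,v)$ is constant.

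\begin{lem}\label{lemBasic}
Let $Q$ be a $d$-polytope with $m$ facets.
\begin{enumerate}
\item[(i)] Every vertex $v$ satisfies $|D(v)|\le\mu(Q)$. If the facet $F$ is pure or contains $v$, then $U(F)\subseteq D(v)$.
\item[(ii)] If $z$ of the functions $f_\ell$ vanish on a face $G$ with $\dim G\ge1$, then $\mu(Q)\ge\mu(G)+z$.
\item[(iii)] We have $\mu(Q)\ge m$, or $\mu(Q)\ge\mu(F)+2$ for some facet $F$. Here $\mu(F):=0$ if $F$ is a point.
\item[(iv)] We have $\mu(Q)\ge d+1$, with equality if and only if $Q$ is a simplex.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The functions $f_\ell(\cdot,v)$ generate the slacks of $P$. Each of these slacks has a zero, so the constant functions
contribute nothing, and $r-|D(v)|\ge\xc(P)$. If $v\in F$ and $\ell\in U(F)$, then $f_\ell(\cdot,v)=0$. If
$U(F)=\{\ell\}$, then $f_\ell$ is a multiple of the slack of $F$ and does not depend on $u$.

(ii) The other $r-z$ functions generate the slacks of $P\times G$. Thus $r-z\ge\xc(P\times G)\ge\xc(P)+\mu(G)$.

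(iii) Distinct facets have non-proportional slacks, so distinct pure facets use distinct indices. If all facets are pure,
then (i) gives $\mu(Q)\ge m$. Otherwise two of the functions vanish on some facet, and we apply (ii) if $d\ge2$ and (i) if
$d=1$.

(iv) By (iii) and induction on $d$, we have $\mu(Q)\ge d+1$. If $d\ge2$, the second alternative in (iii) even gives
$\mu(Q)\ge d+2$. So equality forces $m=d+1$. Conversely, a simplex has $\mu(Q)\le\xc(Q)\le d+1$.
\end{proof}

\section{Proof of Theorem~\ref{thmMain}}\label{secMain}
We begin by extracting a left factor from the setting of Section~\ref{secPrel}.

\claim{There is a left factor $W$ with $n(W)\le m^2$ and $n(W)-\tau(W)\le\mu(Q)$.}

Let $E$ be the union of all sets $U(F)$. By Lemma~\ref{lemBasic}(i), each of them has at most $\mu(Q)\le m$ elements, so
$|E|\le m^2$. The coefficients in the representations of the slacks of $Q$ form a left factor $W$ with columns indexed by
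$E$. For every vertex $u$ of $P$, the matrix $Y^u:=(f_\ell(u,v))_{\ell\in E,\,v}$ is a right factor. By~\eqref{eqUse},
every index in $E$ that is used by a facet of $P$ belongs to $C$. Hence there are nonnegative matrices $M_1,M_2$ such that
the column $s_u$ of the slack matrix of $P$ satisfies
\[
  s_u=M_1\,(f_\ell(u,v))_{\ell\in C}+M_2\,(f_\ell(u,v))_{\ell\notin E}\qquad\text{for all $u$ and $v$.}
\]
Let $X$ attain $\tau(W)$. For fixed $u$, some convex combination of the columns of $Y^u_C$ lies in $\cone(X)$. The same
combination of the displayed equations shows that $s_u$ is generated by $M_1X$ and the columns of $M_2$. Therefore
$\xc(P)\le\tau(W)+r-|E|$, which is the claim.

\medskip
For the converse, let $W$ be any left factor, and write $n=n(W)$ and $\tau=\tau(W)$. In the rest of this section we
construct a new polytope $P$ and integers $N,L$ with
\begin{equation}\label{eqGoal}
  \xc(P)\ge2N+2L+\tau\qquad\text{and}\qquad\xc(P\times Q)\le2N+2L+n.
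\end{equation}
This gives $\mu(Q)\le n-\tau$ and completes the proof. We first encode $\tau$ as a nonnegative rank (Claims~2--4), and
then pass from this matrix to a polytope (Claims~5--7).

We may assume that $Q$ is full-dimensional. Then $Q=\{x:t(x)\ge0\}$, where $t(x)\in\R^m$ is the vector of slacks. For a
vertex $v$ of $Q$, let
\[
  \Phi_v:=\{y\in\R^n_{\ge0}:Wy=t(v)\}.
\]
This polyhedron is non-empty, and it is bounded since $W$ has no zero column. Let $M$ be an upper bound for all
coordinates of all points in the sets $\Phi_v$. A right factor is a choice of one point from each $\Phi_v$. Let $\cY$ be
the finite set of right factors that choose a vertex from each $\Phi_v$.

\claim{If a finite set $X\subseteq\R^C_{\ge0}$ satisfies~\eqref{eqTau} for all $Y\in\cY$, then $|X|\ge\tau$.}

Suppose that~\eqref{eqTau} fails for some right factor $Y$. Then there is a linear function $\varphi$ that is nonnegative
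on $\cone(X)$ and negative on all columns of $Y_C$. In each $\Phi_v$ choose a vertex $y$ minimizing $\varphi(y_C)$. This
gives a member of $\cY$ for which~\eqref{eqTau} fails, a contradiction.

\medskip
Let $I$ be the disjoint union of $C$, $\cY$, and a two-element set $\{\alpha,\beta\}$. We write $e_i$ for the unit vectors
of $\R^I$ and view $\R^C$ as a coordinate subspace of $\R^I$. For $Y\in\cY$, put $b_Y:=e_Y+M\sum_{\ell\in C}e_\ell$. Let
$\cG=\{g_1,\dots,g_N\}$ consist of the nonzero nonnegative vectors
\begin{align*}
  &b_Y-y_C && (Y\in\cY,\ y\text{ a column of }Y),\\
  &e_\gamma && (\gamma\in\{\alpha,\beta\}),\\
  &e_\ell+e_\gamma && (\ell\in C,\ \gamma\in\{\alpha,\beta\}).
\end{align*}

\claim{If $X\subseteq\R^I_{\ge0}$ is finite and $X\cup\cG$ generates all $b_Y$, then $|X|\ge\tau$.}

Let $X'$ be the set of members of $X$ with support in $C$. Call $Y\in\cY$ \emph{exceptional} if some member of $X$ has
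support in $C\cup\{Y\}$ and is positive at $Y$. There are at most $|X|-|X'|$ exceptional $Y$.

A representation of $b_Y$ involves only vectors with support in $C\cup\{Y\}$. If $Y$ is not exceptional, it thus has the
form $b_Y=x+\sum_y\theta_y(b_Y-y_C)$, where $x\in\cone(X')$, $\theta_y\ge0$, and $y$ runs over the columns of $Y$.
Coordinate $Y$ shows that $\sum_y\theta_y=1$, and hence $x=\sum_y\theta_yy_C$. So $X'$ satisfies~\eqref{eqTau} for this
$Y$. Now add to $X'$ one column of $Y_C$ for each exceptional $Y$, and apply Claim~2.

\medskip
In Claim~3 the vectors of $\cG$ are available for free. We now give each of them the price two. For $0\le j\le N$ and
$x\in\R^I$, define $x^{(j)}\in\R^{I\times\{0,1\}^j}$ by $x^{(j)}(i,\sigma):=x(i)$. For $1\le s\le j$ and
$\varepsilon\in\{0,1\}$, let $a^{(j)}_{s,\varepsilon}$ arise from $g_s^{(j)}$ by setting all coordinates $(i,\sigma)$ with
$\sigma_s\ne\varepsilon$ to zero. Write $\widehat x:=x^{(N)}$ and
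\[
  \cA:=\{a^{(N)}_{s,\varepsilon}:1\le s\le N,\ \varepsilon\in\{0,1\}\},\qquad\cB:=\{\widehat b_Y:Y\in\cY\}.
\]
Since $\widehat g_s=a^{(N)}_{s,0}+a^{(N)}_{s,1}$, we have $\widehat x\in\cone(\cA)$ for all $x\in\cone(\cG)$.

\claim{The matrix with column set $\cA\cup\cB$ has nonnegative rank at least $2N+\tau$.}

Let $\rho_j$ be the least size of a set of nonnegative vectors that, together with $g^{(j)}_{j+1},\dots,g^{(j)}_N$,
generates all $b_Y^{(j)}$ and all $a^{(j)}_{s,\varepsilon}$ with $s\le j$. Then $\rho_0\ge\tau$ by Claim~3, and $\rho_N$
is the nonnegative rank in question. We show that $\rho_j\ge\rho_{j-1}+2$ for $j\ge1$.

Let $X$ attain $\rho_j$, and let $X_\varepsilon$ be the set of its members supported on the half of the coordinates with
$\sigma_j=\varepsilon$. As $0\notin X$, the sets $X_0$ and $X_1$ are disjoint. No $g_s^{(j)}$ is supported on one half, so
$X_\varepsilon$ generates $a^{(j)}_{j,\varepsilon}$ and is non-empty. Restriction to either half maps $x^{(j)}$ to
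$x^{(j-1)}$, and $a^{(j)}_{s,\varepsilon}$ to $a^{(j-1)}_{s,\varepsilon}$ for $s<j$.

If $|X_\varepsilon|\ge2$ for some $\varepsilon$, we restrict to the other half, and two members of $X$ become zero.
Otherwise each $X_\varepsilon$ consists of one multiple of $a^{(j)}_{j,\varepsilon}$. On the half $\sigma_j=0$, one of
these two vectors becomes zero and the other becomes a multiple of $g_j^{(j-1)}$, which is free in the definition of
$\rho_{j-1}$. In both cases $\rho_{j-1}\le\rho_j-2$.

\medskip
Next, consider the polyhedra
\[
  V_v:=\cone(\cA)+\{\widehat{y_C}:y\in\Phi_v\},\qquad V:=\bigcap_vV_v,
\]
where $v$ runs over the vertices of $Q$. They are contained in the cone
\[
  K:=\cone(\cA\cup\{\widehat e_\ell:\ell\in C\}),
\]
which lies in the nonnegative orthant. Clearly $V+\cone(\cA)=V$. Moreover $\cB\subseteq V$, because
$b_Y=(b_Y-y_C)+y_C$, where $y\in\Phi_v$ is column $v$ of $Y$.

\claim{There are points $q_i\in V$ $(i\in I)$ and affine functions $h_1,\dots,h_{L-1}$ such that $q_i$ is zero in all
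coordinates $(i,\sigma)$, all values $h_s(q_i)$ are positive, and
$V=\{p\in K:h_1(p)\ge0,\dots,h_{L-1}(p)\ge0\}$.}

Given $i\in I$, choose $\gamma\in\{\alpha,\beta\}\setminus\{i\}$ and put
\[
  p_i:=M\sum_{\ell\in C\setminus\{i\}}e_\ell+(M|C|+1)\,e_\gamma,\qquad q_i:=2\widehat p_i.
\]
Then $q_i$ has the required zeros. Let $y\in[0,M]^n$, with $y_i=0$ in case $i\in C$. We have
\[
  p_i-y_C=\sum_{\ell\in C\setminus\{i\}}(M-y_\ell)(e_\ell+e_\gamma)+\kappa\,e_\gamma\qquad\text{for some }\kappa\ge1.
\]
Hence $p_i-y_C\in\cone(\cG)$. Exchanging one $e_\gamma$ for $e_\ell+e_\gamma$ shows that also
$p_i+e_\ell-y_C\in\cone(\cG)$ for every $\ell\in C$. By the definition of $C$, each $\Phi_v$ contains such a point $y$.
Thus $\widehat p_i$ and all $\widehat p_i+\widehat e_\ell$ lie in $V$. The choice $y=0$ gives
$\widehat p_i\in\cone(\cA)$. Altogether, $V$ contains
\[
  \tfrac12q_i,\qquad q_i,\qquad q_i+\widehat e_\ell\quad(\ell\in C),\qquad q_i+a\quad(a\in\cA).
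\]
Now describe $V$ by finitely many affine inequalities $h\ge0$. Suppose that one of them has $h(q_i)=0$ for some $i$. Then
$h(0)=2h(\tfrac12q_i)-h(q_i)\ge0$, and the linear part of $h$ is nonnegative on all $\widehat e_\ell$ and all $a\in\cA$. So
$h\ge0$ holds on all of $K$. We discard all such inequalities and let $h_1,\dots,h_{L-1}$ be the remaining ones.

\medskip
As $\theta\to\infty$, the vector $(q_\alpha+\theta a)/\theta$ tends to $a$. By Claim~4 and the closedness noted in
Section~\ref{secPrel}, we can fix $\theta>0$ such that the matrix with column set
\[
  \cV:=\cB\cup\{q_\alpha+\theta a:a\in\cA\}\cup\{q_i:i\in I\}\subseteq V
\]
has nonnegative rank at least $2N+\tau$. Let $h_L(p):=\Lambda-\sum_{i,\sigma}p(i,\sigma)$, with $\Lambda$ so large that
$h_L$ is positive on $\cV$. We define
\[
  P:=\{(p,z)\in K\times\R^L:0\le z_s\le h_s(p)\text{ for }s=1,\dots,L\}.
\]
Because of $h_L$, this polyhedron is bounded and has positive dimension. By Claim~5, every $(p,z)\in P$ has $p\in V$.

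\claim{We have $\xc(P)\ge2N+2L+\tau$.}

For $0\le j\le L$, let $S_j$ be the matrix with columns indexed by $(p,\omega)\in\cV\times\{0,1\}^j$ whose rows are the
coordinates $p(i,\sigma)$ and the functions $\omega_sh_s(p)$ and $(1-\omega_s)h_s(p)$ for $s\le j$. The matrix $S_L$ lists
the values of $p(i,\sigma)$, $z_s$, and $h_s(p)-z_s$ at the points of $P$ given by $z_s=\omega_sh_s(p)$. Hence
$\xc(P)\ge r_+(S_L)$. Since $r_+(S_0)\ge2N+\tau$, it suffices to show $r_+(S_j)\ge r_+(S_{j-1})+2$ for $j\ge1$.

Let $X$ be a smallest set of nonnegative vectors generating the rows of $S_j$. Let $X_\varepsilon$ be the set of its
members supported on the half of the columns with $\omega_j=\varepsilon$. The sets $X_0$ and $X_1$ are disjoint, and they
generate the nonzero rows $(1-\omega_j)h_j(p)$ and $\omega_jh_j(p)$, respectively. On either half, the other rows of $S_j$
restrict to the rows of $S_{j-1}$.

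If $|X_\varepsilon|\ge2$ for some $\varepsilon$, we restrict to the other half and are done. Otherwise the only member of
$X_\varepsilon$ is a multiple of the row it generates, so it is positive at all columns $(q_i,\omega)$ with
$\omega_j=\varepsilon$. Each of the other rows has a zero in one of these columns: for the row $p(i,\sigma)$ take $q_i$,
and for a row belonging to $s<j$ choose $\omega_s$ suitably. Thus the other rows are generated by
$X\setminus(X_0\cup X_1)$, and again $r_+(S_{j-1})\le|X|-2$.

\claim{We have $\xc(P\times Q)\le2N+2L+n$.}

Consider the system
\[
  y\ge0,\quad Wy=t(x),\quad\xi\ge0,\quad p=\widehat{y_C}+\sum_{a\in\cA}\xi_aa,\quad0\le z_s\le h_s(p)\quad(s\le L)
\]
in the variables $p,z,x$, $y\in\R^n$, and $\xi\in\R^{\cA}$. It has $n+2N+2L$ inequalities. Every solution satisfies
$t(x)\ge0$ and $p\in K$, and so $((p,z),x)\in P\times Q$. The solution set is bounded, because the columns of $W$ and the
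members of $\cA$ are nonnegative and nonzero.

Conversely, let $(p,z)\in P$ and let $v$ be a vertex of $Q$. Since $p\in V\subseteq V_v$, there are $y\in\Phi_v$ and
$\xi\ge0$ that complete $((p,z),v)$ to a solution. By convexity, the solution set projects onto $P\times Q$. This proves
the claim and~\eqref{eqGoal}.\qed

\section{Proof of Theorem~\ref{thmLower}}\label{secLower}
We return to the setting of Section~\ref{secPrel}, in which $P$ attains $\mu(Q)$. Parts~(a) and~(c) rest on the same
observation.

\claim{Let $Z$ be the set of indices used by some collection of facets of $Q$, and suppose that the corresponding rows of
$T$ form a matrix of nonnegative rank at least $\rho$. Then $|Z|\ge\rho$. If $|Z|=\rho$, then no facet of $P$ uses an index
in $Z$.}

For every vertex $u$ of $P$, the functions $f_\ell(u,\cdot)$ with $\ell\in Z$ generate these rows. So at least $\rho$ of
them are nonzero, and the claim follows from~\eqref{eqUse}.

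\medskip
To prove~(a), let $Z$ be the set of indices used by the facets containing $v$, and put $\rho:=\xc(Q/v)$. The submatrix of
$T$ given by these facets and the neighbors of $v$ is the slack matrix of $Q/v$, up to positive scaling of its columns.
Claim~8 and Lemma~\ref{lemBasic}(i) give $\rho\le|Z|\le\mu(Q)$.

Suppose that $\mu(Q)=\rho$. Then no facet of $P$ uses an index in $Z$. Let $F$ be a facet of $Q$ not containing $v$. Its
slack is positive at $v$, where all functions indexed by $Z$ vanish, so $F$ uses some $\ell\notin Z$. For a vertex $w$ of
$F$ we have $f_\ell(\cdot,w)=0$. Hence the functions $f_k(\cdot,w)$ with $k\notin Z\cup\{\ell\}$ generate the slacks of
$P$. There are only $r-\rho-1=\xc(P)-1$ of them, a contradiction.

To prove~(c), recall that the facets of the join are the sets $\conv(F\cup Q_{3-i})$, where $F$ is a facet of $Q_i$ and
$i\in\{1,2\}$. Thus $T$ is block diagonal with the slack matrices of $Q_1$ and $Q_2$ as blocks, and
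$\xc(Q)\le\xc(Q_1)+\xc(Q_2)$. Let $Z_i$ be the set of indices used by the facets that come from $Q_i$. Its functions vanish
on $Q_{3-i}$. As no $f_\ell$ is zero, $Z_1$ and $Z_2$ are disjoint. By Claim~8, $|Z_i|\ge\xc(Q_i)$.

If $|Z_2|>\xc(Q_2)$, then Lemma~\ref{lemBasic}(ii) yields
\[
  \mu(Q)\ge\mu(Q_1)+|Z_2|\ge\xc(Q_1)+\xc(Q_2)\ge\xc(Q).
\]
Otherwise no facet of $P$ uses an index in $Z_2$. For a vertex $w$ of $Q_2$, the functions $f_\ell(\cdot,w)$ with
$\ell\notin Z_1\cup Z_2$ then generate the slacks of $P$. So $\mu(Q)\ge|Z_1|+|Z_2|\ge\xc(Q)$.

It remains to prove~(b). Let $d\ge3$, and suppose that $\mu(Q)<\min\{\xc(Q),d+3\}$. By Lemma~\ref{lemBasic}(iv), this
means $\mu(Q)=d+2<\xc(Q)$. In particular, $Q$ has at least $d+3$ facets, and by Lemma~\ref{lemBasic}(i) they are not all
pure.

\claim{Every impure facet $F$ is a simplex with $|U(F)|=2$. Each of its adjacent facets $F_1,\dots,F_d$ uses exactly one
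index $\ell_i\notin U(F)$. For all vertices $v$ of $F$, the set $D(v)$ equals
$D_F:=U(F)\cup\{\ell_1,\dots,\ell_d\}$.}

By Lemma~\ref{lemBasic}(ii) and~(iv), we have $d\le\mu(F)\le d+2-|U(F)|\le d$. This gives the first statement. The face
$F\cap F_i$ has dimension $d-2\ge1$, so the same two bounds give
\[
  d-1\le\mu(F\cap F_i)\le d+2-|U(F)\cup U(F_i)|.
\]
Hence $F_i$ uses at most one index outside $U(F)$. It uses at least one, since its slack does not vanish on $F$. It
follows that, for vertices $v$ of $F$, the value $f_{\ell_i}(u,v)$ is a fixed positive multiple of the slack of $F_i$ at
$v$. On $F$, these $d$ slacks are positive multiples of the barycentric coordinates. So the $\ell_i$ are distinct, and
$D_F\subseteq D(v)$ for every vertex $v$ of $F$. Equality holds because $|D_F|=d+2\ge|D(v)|$.

\claim{Any two intersecting impure facets $F,F'$ satisfy $D_F=D_{F'}$. There are two impure facets $F,F'$ with
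$D_F\ne D_{F'}$.}

The first statement follows from Claim~9. If the second were false, then by Lemma~\ref{lemBasic}(i) the common set $D_F$
would contain the indices used by all facets of $Q$, pure or not. This would give $\xc(Q)\le d+2$.

\claim{There are exactly $d$ pure facets, and each impure facet is adjacent to precisely these.}

By Claim~10, deleting the pure facets disconnects the adjacency graph. By Balinski's theorem there are at least $d$ of
them. Let $F$ be impure, with the notation of Claim~9, and let $H$ be pure with $U(H)=\{\ell\}$. Then $\ell\in D_F$ by
Lemma~\ref{lemBasic}(i). As the slack of $H$ does not vanish on $F$, we have $\ell\notin U(F)$, so $\ell=\ell_i$ for some
$i$. Then $f_\ell$, and with it the slack of $H$, vanishes on $F_i$. Thus $H=F_i$, and the claim follows.

\medskip
Let $F_1,\dots,F_d$ be the pure facets. Their slacks are linearly independent, since they are so on an impure facet. For
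each $i$, the points of the affine hull of $Q$ at which the slacks of all $F_j$ with $j\ne i$ vanish therefore form a line.
By Claims~9 and~11, the vertex set of any impure facet consists of one point from each of these $d$ lines.

Take impure facets $F,F'$ with $D_F\ne D_{F'}$. They are disjoint by Claim~10. Since a line contains at most two vertices
of $Q$, every vertex of $Q$ on one of the $d$ lines belongs to $F$ or $F'$. As $Q$ has at least $d+3$ facets, there is a
third impure facet $F''$. Its vertices lie in $F\cup F'$, and it is contained in neither, so it meets both. Now Claim~10
gives $D_F=D_{F''}=D_{F'}$, a contradiction.\qed

\section{Proof of Theorem~\ref{thmUpper}}\label{secUpper}
In the setting of Section~\ref{secPrel}, let $Y_{\ell,v}$ be the average of $f_\ell(u,v)$ over the vertices $u$ of $P$.
Averaging the representations of the slacks of $Q$ gives a nonnegative factorization $T=WY$. If $Y_{\ell,v}=0$, then
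$\ell\in D(v)$. So $\lambda(Q)\le\mu(Q)$ by Lemma~\ref{lemBasic}(i). For the upper bound we prove a more flexible
statement.

\claim{Let $T=WY$ for a left factor $W$ with $n$ columns and a right factor $Y$. Let $J\subseteq\{1,\dots,n\}$, and suppose
that each column of $Y$ has at most $z$ zeros in the rows indexed by $J$. Then $\mu(Q)\le n-|J|+2z$.}

Let $W'$ arise from $W$ by replacing each column $\ell\in J$ by two copies, indexed by $(\ell,0)$ and $(\ell,1)$. Every
$\sigma\in\{0,1\}^J$ gives a right factor $Y^\sigma$ for $W'$: for $\ell\in J$, put row $\ell$ of $Y$ in position
$(\ell,\sigma_\ell)$ and a zero row in position $(\ell,1-\sigma_\ell)$, and keep the other rows. In particular, the set $C$
belonging to $W'$ contains $J\times\{0,1\}$. Put $\Gamma_\sigma:=\{(\ell,\sigma_\ell):\ell\in J\}$. For $x\in\R^C$, let
$\Sigma(x)$ be the part of the support of $x$ that lies in $J\times\{0,1\}$.

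Let $X$ attain $\tau(W')$. For each $\sigma$, the set $X$ generates a convex combination $y$ of the columns of
$Y^\sigma_C$. We have $\Sigma(y)\subseteq\Gamma_\sigma$. Also $|\Sigma(y)|\ge|J|-z$, since the support of $y$ contains that
of some column. Every $x\in X$ occurring in a representation of $y$ satisfies $\Sigma(x)\subseteq\Sigma(y)$, and so
\[
  \sum_{x\in X:\ \Sigma(x)\subseteq\Gamma_\sigma}|\Sigma(x)|\ \ge\ |J|-z .
\]
Choose $\sigma$ uniformly at random. A fixed set of size $s$ lies in $\Gamma_\sigma$ with probability at most $2^{-s}$, and
$s2^{-s}\le\frac12$ for all integers $s\ge0$. Taking expectations gives $\tau(W')\ge2(|J|-z)$. Since $n(W')=n+|J|$, the
claim follows from Theorem~\ref{thmMain}.

\medskip
Take a factorization attaining $\lambda(Q)$, and delete any zero columns of $W$ together with the corresponding rows of
$Y$. Claim~12 with $J=\{1,\dots,n\}$ gives $\mu(Q)\le2\lambda(Q)$.

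Now let $Q$ be simple. Choosing $W$ as the identity matrix shows $\lambda(Q)\le d$, and hence
$\mu(Q)\le\min\{\xc(Q),2d\}$. The matching lower bound in~(a) is Lemma~\ref{lemBasic}(iv) for $d\le2$ and
Theorem~\ref{thmLower}(b) for $d=3$.

For~(b), fix a vertex $v$. Each of its $d$ neighbors lies on a facet not containing $v$. Suppose that two neighbors
$w,w'$ lie on the same such facet. This facet meets the two-dimensional face spanned by the edges $vw$ and $vw'$ in a proper
face containing $w$ and $w'$, so that two-dimensional face is a triangle. This is excluded, and therefore $Q$ has at least
$2d$ facets. The facets of $Q$ are again simple and without triangles, so Lemma~\ref{lemBasic}(iii) and induction on $d$
give $\mu(Q)\ge2d$.\qed

\medskip
Claim~12 also applies to the hypersimplices $\Delta_{n,k}=\{x\in[0,1]^n:\sum_ix_i=k\}$, which motivated the conjecture
in~\cite{GPS}. Let $n\ge6$ and $2\le k<n/2$. Then $\Delta_{n,k}$ has $2n$ facets and extension complexity
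$2n$~\cite[Thm.~1.1]{GPS}. Let $W$ be the identity matrix, and let $J$ index the facets $x_i\le1$. We obtain
$\mu(\Delta_{n,k})\le n+2k<2n$, so none of these hypersimplices is additive.

\end{document}
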